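\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rc}{\rho^{\mathrm c}}

\title{Pointwise Proofs for Inverse Problems\\ Over Probability Measure Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

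\begin{document}
\maketitle

\begin{abstract}
Given a map $\G$ and a data distribution $\rho_y$, one seeks a distribution $\rho_x$ with $\G_\#\rho_x\approx\rho_y$. Li, Oprea, Wang and Yang identified the solution under six variational formulations of this problem. We give a shorter proof of the whole classification. The three Wasserstein and moment results are instances of one inequality. The $\phi$-divergence result becomes a pointwise minimization once a tangent line is subtracted from $\phi$. The two entropy results come from splitting a logarithm, which gives the optimality gap exactly. No Lagrange multiplier or first variation is used, no competing measure is disintegrated, and no transport plan is lifted to the parameter space.
\end{abstract}

\section{Introduction}

In many inverse problems the parameter varies across a population, and the quantity to be recovered is its law. Let $\G$ map $\Theta\subseteq\R^m$ into $\R^n$, with range $\calR=\G(\Theta)$. The task is:
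\begin{equation}\label{eq:main}
\text{for }\rho_y\in\calP(\R^n),\quad\text{find }\rho_x\in\calP(\Theta)\text{ with }\G_\#\rho_x\approx\rho_y .
\end{equation}
The exact solutions form the feasible set $\calS=\{\rho\in\calP(\Theta):\G_\#\rho=\rho_y\}$. Li, Oprea, Wang and Yang~\cite{LOWY} turn~\eqref{eq:main} into an optimization problem in three ways.

\underline{When the problem is overdetermined,} $\calS$ is empty, and a misfit $\calD$ is minimized:
\begin{equation}\label{eq:over}
\min_{\rho\in\calP(\Theta)}\calD(\G_\#\rho,\rho_y).
\end{equation}

\underline{When it is underdetermined,} $\calS$ has many elements, and a functional $\calE$ selects one:
\begin{equation}\label{eq:under}
\min_{\rho\in\calS}\calE[\rho].
\end{equation}

\underline{When it is regularized,} a penalty $\mathsf R$ with weight $\alpha>0$ is added to the misfit:
\begin{equation}\label{eq:reg}
\min_{\rho\in\calP(\Theta)}\calD(\G_\#\rho,\rho_y)+\alpha\mathsf R[\rho].
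\end{equation}

The main result of~\cite{LOWY} describes the optimizer for two choices of functional in each formulation. It is stated as six theorems, and we prove all six under their original numbers. Table~\ref{tab} compares the arguments. Our method is to write down the candidate and compare it with an arbitrary competitor under the integral sign. Nothing is differentiated, and the existence of an optimizer need not be known in advance.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{2.2cm}|p{2.9cm}|p{4cm}|p{3cm}|}
\hline
Thm. & Functional & Solution & Proof in~\cite{LOWY} & Proof here\\ \hline\hline
\ref{thm:phi} & $\phi$-divergence & data conditioned on $\calR$ & disintegration, Jensen & tangent line, \eqref{eq:phigap}\\ \hline
\ref{thm:W} & $\W_p$ & data projected onto $\calR$ & pointwise bound & inequality \eqref{eq:chain}\\ \hline\hline
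\ref{thm:ent} & entropy & constant on level sets & Lagrange multiplier, first variation, test functions & one logarithm split, \eqref{eq:entgap}\\ \hline
\ref{thm:mom} & second moment & least norm & pointwise bound & inequality \eqref{eq:chain}\\ \hline\hline
\ref{thm:KLKL} & KL and KL & prior reweighted on level sets & first variation, test functions, algebraic equation & two logarithms split, \eqref{eq:KLgap}\\ \hline
\ref{thm:Wmom} & $\W_p^p$ and moment & regularized least norm & augmented map, lifted plans, optimality of the lift & inequality \eqref{eq:chain}\\ \hline
\end{tabular}
\caption{The six parts of the classification.}\label{tab}
\end{table}

The following conventions hold throughout.
\begin{itemize}
\item The set $\Theta\ne\emptyset$ and the map $\G$ are Borel, and ``measurable'' means universally measurable. We use a standard fact~\cite[\S\S7.6--7.7, in particular Props.~7.47 and~7.50]{BS}; see also~\cite{BP}.
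\begin{quote}
(M) The image of a Borel set under $\G$ is measurable. If $f:\Theta\times\R^n\to[0,\infty]$ is Borel, then $f_*(y)=\inf_x f(x,y)$ is measurable, and so is the set $I$ of $y$ for which the infimum is attained. For each $\varepsilon>0$ there is a measurable $F:\R^n\to\Theta$ with $f(F(y),y)=f_*(y)$ on $I$ and $f(F(y),y)\le f_*(y)+\varepsilon$ elsewhere.
\end{quote}
Its only role is to supply the measurability that is tacit in~\cite{LOWY}. For example, $f(x,y)=|\G(x)-y|$ gives a measurable right inverse of $\G$ on $\calR$. So every probability measure concentrated on $\calR$ has the form $\G_\#\rho$.

\item As in~\cite{LOWY}, a map defined by pointwise minimization is assumed to exist, and ties may be broken in any measurable way. We show that every such choice gives an optimizer, and that there is no other optimizer when there are no ties. Uniqueness is asserted only when the optimal value is finite.
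\end{itemize}

One statement needs a correction. Theorem~2.2 of~\cite{LOWY} says that \emph{every} minimizer reproduces the conditional distribution. Its proof shows only that this distribution is optimal, and the stronger claim fails for total variation. We prove optimality for all convex $\phi$, and the stronger claim under a condition on $\phi$ that is sharp.

Sections~\ref{sec:over}, \ref{sec:under} and~\ref{sec:reg} treat problems~\eqref{eq:over}, \eqref{eq:under} and~\eqref{eq:reg} in turn. Each closes with examples, on which the proofs do not depend.

\subsection{Related work}
The statements and solution formulas are those of~\cite{LOWY}, with special cases in~\cite{LOWY24}. The tools below are classical. Our contribution is to show that so few of them suffice.

On the transport side, the proofs of Theorems~2.4 and~3.2 in~\cite{LOWY} are already short pointwise comparisons. Lemma~\ref{lem} places the two in a single line. That line also proves Theorem~4.3, so the longest argument for the six theorems, \cite[Lemma~4.4]{LOWY}, is no longer needed. Exchanging an infimum with an integral in this way is familiar from Wasserstein robust optimization; see Zhang, Yang and Gao~\cite{ZYG}. Existence and uniqueness for the Wasserstein misfit are studied by Craig, Faktor and Nachman~\cite{CFN}.

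On the divergence side, it is well known that a $\phi$-divergence is unchanged when a multiple of $t-1$ is added to $\phi$~\cite{LV}, and tangent lines give the usual proof of Jensen's inequality. For Theorem~\ref{thm:phi} the gain is that one formula handles optimality, singular competitors and the case of equality together.

The optimizer in Theorem~\ref{thm:ent} is the data-consistent density of Butler, Jakeman and Wildey~\cite{BJW}. Jiang et al.~\cite[Lemma~3.1]{JBWKW} prove its optimality by disintegration and Jensen's inequality on each level set. Basu and Kim~\cite[Thm.~3.1]{BK} treat a constrained variant by disintegration and a chain rule. Both papers cover general $\phi$-divergences. For the entropy we verify Csisz\'ar's Pythagorean identity~\cite{Cs} directly, without passing to level sets.

When $\G$ is the identity, Theorem~\ref{thm:KLKL} is the variational formula for the R\'enyi divergence~\cite[Thm.~30]{vEH}, and our identity~\eqref{eq:KLgap} is modeled on that case. One could reach general $\G$ in two stages, by combining that formula with the level-set minimization just described. The identity~\eqref{eq:KLgap} replaces both stages by one cancellation.

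\section{Characterizing the Solutions of problem~\eqref{eq:over}}\label{sec:over}
We take the misfit to be first a $\phi$-divergence and then a Wasserstein distance.

\subsection{Reconstruction under a $\phi$-divergence}

\begin{definition}
Let $\phi:[0,\infty)\to\R$ be convex with $\phi(1)=0$, and let $\phi'(\infty)=\lim_{t\to\infty}\phi(t)/t$. For $P,Q\in\calP(\R^n)$ with Lebesgue decomposition $P=fQ+P^\perp$, set
\[
\calD_\phi(P\|Q)=\int\phi(f)\,\rd Q+\phi'(\infty)\,P^\perp(\R^n),\qquad \infty\cdot0=0 .
\]
If $\rho_y(\calR)>0$, put $t_*=1/\rho_y(\calR)$. The conditional distribution of the data on the range is $\rc=t_*\mathbf 1_\calR\,\rho_y$.
\end{definition}

Only $P\ll Q$ is examined in~\cite{LOWY}. Since $\rc\ll\rho_y$, the next theorem also holds over that smaller class of competitors.

\begin{theorem}\label{thm:phi}
Let $\rho_y(\calR)>0$. There is $\rho_x^*\in\calP(\Theta)$ with
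\begin{equation}\label{eq:cond}
\G_\#\rho_x^*=\rc,
\end{equation}
and every such measure minimizes $\calD_\phi(\G_\#\rho\|\rho_y)$. If $\phi$ is not affine on any neighborhood of $t_*$, for instance if it is strictly convex, then every minimizer satisfies~\eqref{eq:cond}.
\end{theorem}

\begin{proof}
A solution of~\eqref{eq:cond} exists by (M). Adding $s(t-1)$ to $\phi$ changes $\calD_\phi(P\|Q)$ by $s\big(\int f\,\rd Q-1+P^\perp(\R^n)\big)=0$. Taking $-s$ to be a subgradient at $t_*$, we may therefore assume that $\phi$ attains its minimum at $t_*$. Then $\phi'(\infty)\ge0$.

Let $\nu=\G_\#\rho=f\rho_y+\nu^\perp$ for any $\rho\in\calP(\Theta)$. Since $f=0$ holds $\rho_y$-a.e.\ outside $\calR$,
\begin{equation}\label{eq:phigap}
\calD_\phi(\nu\|\rho_y)-\calD_\phi(\rc\|\rho_y)
=\int_\calR\big(\phi(f)-\phi(t_*)\big)\,\rd\rho_y+\phi'(\infty)\,\nu^\perp(\R^n)\ \ge\ 0 .
\end{equation}
This proves optimality.

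Suppose that equality holds and $\phi$ is not affine near $t_*$. By convexity, $\phi>\phi(t_*)$ throughout $[0,t_*)$ or throughout $(t_*,\infty)$. In the first case $f\ge t_*$ a.e.\ on $\calR$, so $\nu\ge\rc$. In the second case $f\le t_*$ a.e., and $\phi'(\infty)>0$ forces $\nu^\perp=0$, so $\nu\le\rc$. Both are probability measures, so in either case $\nu=\rc$.
\end{proof}

\subsection{Reconstruction under $\W_p$}
Let $\Gamma(\nu,\rho_y)$ be the set of couplings of $\nu$ and $\rho_y$. For a Borel metric $d$ on $\R^n$ and $1\le p<\infty$,
\[
\W_p^p(\nu,\rho_y)=\inf_{\pi\in\Gamma(\nu,\rho_y)}\int d(z,y)^p\,\rd\pi(z,y).
\]
For the Euclidean distance the infimum is attained~\cite[Thm.~4.1]{Vi}. We need this only for uniqueness.

The following lemma serves all three transport theorems. Fix Borel functions $c:\R^n\times\R^n\to[0,\infty]$ and $V:\Theta\to[0,\infty)$. For $\rho\in\calP(\Theta)$ and $\pi\in\Gamma(\G_\#\rho,\rho_y)$, set
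\[
J(\rho,\pi)=\int c\,\rd\pi+\int V\,\rd\rho,
\qquad
\ell(y)=\inf_{x\in\Theta}\big\{c(\G(x),y)+V(x)\big\}.
\]

\begin{lemma}\label{lem}
Let $F:\R^n\to\Theta$ be measurable, and suppose that $F(y)$ attains $\ell(y)$ for $\rho_y$-a.e.\ $y$. Then the pair $\big(F_\#\rho_y,\,(\G\circ F,\mathrm{id})_\#\rho_y\big)$ minimizes $J$. If the minimum is finite and $F(y)$ is the only point attaining $\ell(y)$ for $\rho_y$-a.e.\ $y$, then every minimizing pair has $\rho=F_\#\rho_y$.
\end{lemma}

\begin{proof}
Put $v(z)=\inf\{V(x):\G(x)=z\}$, with $\inf\emptyset=\infty$. Both $v$ and $\ell$ are measurable by (M). By definition, $V\ge v\circ\G$ and $c(z,y)+v(z)\ge\ell(y)$. Hence
\begin{equation}\label{eq:chain}
J(\rho,\pi)\ \ge\ \int\big(c(z,y)+v(z)\big)\,\rd\pi(z,y)\ \ge\ \int\ell\,\rd\rho_y .
\end{equation}
The stated pair has $J=\int\ell\,\rd\rho_y$, so it is optimal.

For uniqueness, let $(\rho,\pi)$ give equality in~\eqref{eq:chain} with finite values. Then $V=v\circ\G$ on a Borel set $A$ with $\rho(A)=1$, and $c(z,y)+v(z)=\ell(y)$ holds $\pi$-a.e. Thus
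\begin{equation}\label{eq:equality}
\text{for $\pi$-a.e.\ $(z,y)$, every $x\in A$ with $\G(x)=z$ attains $\ell(y)$,}
\end{equation}
and so equals $F(y)$. For Borel $B\subseteq A$ this gives
\[
\rho(B)\le\pi\big(\G(B)\times\R^n\big)\le\rho_y\big(F^{-1}(B)\big).
\]
So $\rho\le F_\#\rho_y$, and these two probability measures coincide.
\end{proof}

\begin{theorem}\label{thm:W}
Let $\calF(y)$ minimize $d(\G(x),y)$ over $x\in\Theta$, so that $\calP_\G=\G\circ\calF$ is a nearest-point projection onto $\calR$. Then $\rho_x^*=\calF_\#\rho_y$ minimizes $\W_p(\G_\#\rho,\rho_y)$, and $\G_\#\rho_x^*=(\calP_\G)_\#\rho_y$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem} with $c=d^p$ and $V=0$.
\end{proof}

\begin{remark}\label{rem}
The map $F$ in Lemma~\ref{lem} exists whenever $J$ attains a finite minimum. Indeed, the $\varepsilon$-optimal maps of (M) show that $\inf J=\int\ell\,\rd\rho_y$ in all cases. A minimizing pair therefore satisfies~\eqref{eq:equality}. Since $\pi(\G(A)\times\R^n)=1$, the infimum $\ell(y)$ is attained for $\rho_y$-a.e.\ $y$.
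\end{remark}

\subsection{Examples}
\subsubsection{Sharpness of the condition on $\phi$}
Suppose that $\phi$ is affine near $t_*$ and $\rc$ is not a point mass. Take a bounded Borel function $h$ with $\int h\,\rd\rc=0$ that is not $\rc$-a.e.\ zero. For small $\varepsilon>0$, the measure $(1+\varepsilon h)\rc$ is a different probability measure on $\calR$ with the same divergence from $\rho_y$. So it is optimal too.

For instance, let $\phi(t)=|t-1|$, let $\G(x)=x$ on $\Theta=\{0,1\}$, and let $\rho_y$ be uniform on $\{0,1,2\}$. Every $\theta\delta_0+(1-\theta)\delta_1$ with $\frac13\le\theta\le\frac23$ attains the minimum $\frac23$. Only $\theta=\frac12$ satisfies~\eqref{eq:cond}.

\subsubsection{Data with a density}
Let $d$ be Euclidean, $\G$ injective, and $\rho_y$ absolutely continuous. The function $u=\operatorname{dist}(\cdot,\calR)^2$ is locally Lipschitz, hence differentiable a.e. Suppose that $u$ is differentiable at $y$ and that $z\in\calR$ is nearest to $y$. Then $|\cdot-z|^2-u$ is minimal at $y$, so $z=y-\frac12\nabla u(y)$. Ties therefore occur only on a null set.

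By Remark~\ref{rem} and Lemma~\ref{lem}, $\W_p(\G_\#\rho,\rho_y)$ has at most one minimizer of finite value for each $p\ge1$. For $p>1$ this is~\cite[Cor.~1.4]{CFN}. The case $p=1$, $n>1$ is left open there.

\section{Characterizing the Solutions of problem~\eqref{eq:under}}\label{sec:under}
We now select an element of $\calS$, first by entropy and then by second moment.

\subsection{Optimization of the entropy}
We need two elementary facts, both of which are used again in Section~\ref{sec:KLKL}.

First, $\KL(P\|Q)=\int\log\frac{\rd P}{\rd Q}\,\rd P$ if $P\ll Q$, and $\KL(P\|Q)=\infty$ otherwise. For probability measures it is nonnegative and vanishes only if $P=Q$, because $t\log t-t+1>0$ for $t\neq1$. Since $t\log t\ge-1/e$, the negative part of $\log\frac{\rd P}{\rd Q}$ is $P$-integrable whenever $Q$ is a finite measure. Sums of such logarithms can thus be integrated term by term, with values in $(-\infty,\infty]$.

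Second, let $\calM$ be a finite measure on $\Theta$, let $\mu=\G_\#\calM$, and let $g\ge0$ be a $\mu$-integrable Borel function. By the definition of the pushforward,
\begin{equation}\label{eq:reweight}
\G_\#\big((g\circ\G)\,\calM\big)=g\,\mu .
\end{equation}
This reweighting does not change the conditional distributions on level sets. Indeed, if $\calM=\int\calM_y\,\rd\mu(y)$ with $\calM_y$ a probability measure on $\G^{-1}(y)$ for $\mu$-a.e.\ $y$, then
\begin{equation}\label{eq:samecond}
(g\circ\G)\,\calM=\int\calM_y\,g(y)\,\rd\mu(y).
\end{equation}
We use~\eqref{eq:samecond} only to describe an optimizer after it has been found.

Let $\Theta$ be compact, let $\lambda$ be Lebesgue measure on $\Theta$, and let $\calE[\rho]=\int\log\frac{\rd\rho}{\rd\lambda}\,\rd\rho$. The search space is $\calS_{\rm ac}=\{\rho\in\calS:\rho\ll\lambda\}$. If it is nonempty, then $\rho_y\ll\G_\#\lambda$. The uniform distribution on $\G^{-1}(y)$ means the conditional distribution $\lambda_y$; see Section~\ref{sec:exunder}.

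\begin{theorem}\label{thm:ent}
Suppose $\calS_{\rm ac}\neq\emptyset$, and let $r=\rd\rho_y/\rd(\G_\#\lambda)$. Then $\rho_x^*=(r\circ\G)\lambda$ lies in $\calS_{\rm ac}$, and
\begin{equation}\label{eq:entgap}
\calE[\rho]=\calE[\rho_x^*]+\KL(\rho\|\rho_x^*)\qquad\text{for all }\rho\in\calS_{\rm ac}.
\end{equation}
Hence $\rho_x^*$ is a minimizer, and the only one if the minimum is finite. Its conditional distributions on the level sets of $\G$ are uniform.
\end{theorem}

The Lebesgue density of $\G_\#\lambda$ is written $\int\delta(y-\G(x'))\,\rd x'$ in~\cite{LOWY}. In that notation the optimizer is
\[
\rho_x^*(x)=\frac{\rho_y(\G(x))}{\int\delta(\G(x)-\G(x'))\,\rd x'} .
\]

\begin{proof}
Feasibility is~\eqref{eq:reweight}, and the last assertion is~\eqref{eq:samecond}. Any $\rho\in\calS_{\rm ac}$ has $\rho\{r\circ\G=0\}=\rho_y\{r=0\}=0$. So $\rho\ll\rho_x^*$, and
\[
\log\frac{\rd\rho}{\rd\lambda}=\log(r\circ\G)+\log\frac{\rd\rho}{\rd\rho_x^*}\qquad\rho\text{-a.e.}
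\]
Integration against $\rho$ gives $\calE[\rho]=\int\log r\,\rd\rho_y+\KL(\rho\|\rho_x^*)$. Taking $\rho=\rho_x^*$ shows that the first term on the right is $\calE[\rho_x^*]$.
\end{proof}

\subsection{Optimization of the second moment}

\begin{theorem}\label{thm:mom}
Let $\rho_y(\calR)=1$, and for $y\in\calR$ let $\calH(y)$ be a point of least norm in $\G^{-1}(y)$. Then $\rho_x^*=\calH_\#\rho_y$ minimizes $\int|x|^2\,\rd\rho$ over $\calS$. It is the only minimizer if the minimum is finite and the least-norm point is unique for $\rho_y$-a.e.\ $y$.
\end{theorem}

\begin{proof}
We have $\rho_x^*\in\calS$ because $\G(\calH(y))=y$. Apply Lemma~\ref{lem} with $V(x)=|x|^2$, and with $c=0$ on the diagonal and $c=\infty$ off it. Then $\min_\pi J(\rho,\pi)$ equals $\int|x|^2\,\rd\rho$ for $\rho\in\calS$ and is infinite otherwise.
\end{proof}

\subsection{Examples}\label{sec:exunder}
\subsubsection{The meaning of ``uniform''}
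On $\Theta=[-1,2]$ take $\G(x)=\max(x,-2x)$, and let $\rho_y$ be uniform on $[0,2]$. Then $r=\frac13$, so $\rho_x^*$ is uniform on $\Theta$. Its conditional distribution on the level set $\{y,-y/2\}$ has weights $\frac23$ and $\frac13$. Thus ``uniform'' must refer to conditioned Lebesgue measure, as the density formula of~\cite{LOWY} requires. It cannot mean normalized counting or surface measure.

\subsubsection{Ties}
On $\Theta=[-1,1]$ take $\G(x)=x^2$ and $\rho_y=\delta_1$. Every mixture of $\delta_{-1}$ and $\delta_1$ minimizes the second moment over $\calS$, but only the two point masses have the form $\calH_\#\rho_y$. So the uniqueness statement cannot be extended to ties.

\section{Characterizing the Solutions of problem~\eqref{eq:reg}}\label{sec:reg}
The regularized problems need no further tools.

\subsection{The KL--KL pair}\label{sec:KLKL}
For a prior $\calM\in\calP(\Theta)$, the objective is
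\[
\calL(\rho)=\KL(\G_\#\rho\|\rho_y)+\alpha\,\KL(\rho\|\calM).
\]
Let $q$ and $w$ be densities of $\rho_y$ and $\mu=\G_\#\calM$ with respect to a common $\sigma$-finite measure. In~\cite{LOWY} this is Lebesgue measure; the choice $\rho_y+\mu$ is always available. Put
\[
g=\Big(\frac qw\Big)^{\frac1{1+\alpha}}\ \text{ on }\{w>0\},\qquad g=0\ \text{ elsewhere},\qquad Z=\int g\,\rd\mu .
\]
The constant $Z$ is finite because $gw\le q+w$. We write $\calP_{2,\rm ac}$ for the absolutely continuous elements of $\calP(\Theta)$ with finite second moment. This is the search space used in~\cite{LOWY}.

\begin{theorem}\label{thm:KLKL}
Suppose $\calL\not\equiv\infty$. Then $Z>0$, and $\rho_x^*=Z^{-1}(g\circ\G)\,\calM$ satisfies
\begin{equation}\label{eq:KLgap}
\calL(\rho)=\KL(\G_\#\rho\|\G_\#\rho_x^*)+\alpha\,\KL(\rho\|\rho_x^*)-(1+\alpha)\log Z
\qquad\text{for all }\rho\in\calP(\Theta).
\end{equation}
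Hence $\rho_x^*$ is the unique minimizer of $\calL$. If $\calM$ is absolutely continuous, any minimizer over $\calP_{2,\rm ac}$ also equals $\rho_x^*$.
\end{theorem}

In particular, $\rd\rho_x^*/\rd\calM$ is constant on each level set of $\G$. By~\eqref{eq:samecond}, the conditional distributions of $\rho_x^*$ and $\calM$ on a level set have constant ratio, namely $1$. In the notation of~\cite{LOWY},
\[
\rho_x^*(x)\ \propto\ \calM(x)\left[\frac{\rho_y(\G(x))}{\int\delta(\G(x)-\G(x'))\,\calM(x')\,\rd x'}\right]^{\frac1{1+\alpha}} .
\]

\begin{proof}
Write $\nu=\G_\#\rho$. If $\calL(\rho)<\infty$, then $\rho\ll\calM$, $\nu\ll\mu$ and $\nu\ll\rho_y$, so $g>0$ holds $\nu$-a.e. This gives $Z>0$ and $\rho\ll\rho_x^*$. Both sides of~\eqref{eq:KLgap} are therefore infinite unless $\rho\ll\rho_x^*$, which we now assume.

By~\eqref{eq:reweight}, $\nu^*=\G_\#\rho_x^*$ equals $g\mu/Z$. Thus $\nu\ll\nu^*\ll\rho_y$, and where $g$ is positive,
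\[
\frac{\rd\rho_x^*}{\rd\calM}=\frac{g\circ\G}{Z},
\qquad
\frac{\rd\nu^*}{\rd\rho_y}=\frac{gw}{Zq}=\frac{g^{-\alpha}}{Z}.
\]
Split each logarithm in $\calL$ through the starred measure. The two terms in $\log g$ cancel, leaving, $\rho$-a.e.,
\[
\log\frac{\rd\nu}{\rd\rho_y}\circ\G+\alpha\log\frac{\rd\rho}{\rd\calM}
=\log\frac{\rd\nu}{\rd\nu^*}\circ\G+\alpha\log\frac{\rd\rho}{\rd\rho_x^*}-(1+\alpha)\log Z .
\]
Integration against $\rho$ gives~\eqref{eq:KLgap}.

For the last assertion, let $\rho_k\in\calP_{2,\rm ac}$ be $\rho_x^*$ conditioned on $\{|x|\le k\}$, a set of mass $a_k\to1$. Then $\rho_k\le\rho_x^*/a_k$ and $\G_\#\rho_k\le\nu^*/a_k$. At $\rho=\rho_k$, both divergences on the right of~\eqref{eq:KLgap} are therefore at most $-\log a_k$, which tends to $0$. So the infimum over $\calP_{2,\rm ac}$ is the global minimum, and only $\rho_x^*$ attains it.
\end{proof}

\subsection{The $\W_p$--moment pair}
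Let $d$ be Euclidean, and let $1\le p<\infty$, so that the $p$-th powers below are defined. The objective is
\[
\calL(\rho)=\W_p^p(\G_\#\rho,\rho_y)+\alpha\int|x|^p\,\rd\rho .
\]

\begin{definition}
For $y\in\R^n$, let $\tilde\calF^\alpha(y)$ minimize $|\G(x)-y|^p+\alpha|x|^p$ over $x\in\Theta$.
\end{definition}

Such a point exists, for instance, when $\Theta$ is closed and $\G$ is continuous. The compactness of $\Theta$ and $\calR$ assumed in~\cite{LOWY} is not needed.

\begin{theorem}\label{thm:Wmom}
The measure $\rho_x^*=\tilde\calF^\alpha_\#\rho_y$ minimizes $\calL$. It is the only minimizer if the minimum is finite and $\tilde\calF^\alpha(y)$ is uniquely determined for $\rho_y$-a.e.\ $y$.
\end{theorem}

If $\Theta$ is compact or the minimum is finite, then $\rho_x^*$ has finite $p$-th moment. It then also solves the problem restricted to such measures, which is the form posed in~\cite{LOWY}.

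\begin{proof}
Apply Lemma~\ref{lem} with $c(z,y)=|z-y|^p$ and $V(x)=\alpha|x|^p$, for which $\calL(\rho)=\min_\pi J(\rho,\pi)$.
\end{proof}

\subsection{Examples}
If $\G$ is the identity, the two divergences on the right of~\eqref{eq:KLgap} merge into $(1+\alpha)\KL(\rho\|\rho_x^*)$. The optimizer is then the normalized weighted geometric mean of the data and the prior, as in~\cite{vEH}.

If $\G$ is a matrix $\mathsf A$, with $\Theta=\R^m$ and $p=2$, the pointwise problem is strictly convex. For data with finite second moment, Theorem~\ref{thm:Wmom} shows that the Tikhonov pushforward $\big((\mathsf A^\top\mathsf A+\alpha\mathsf I)^{-1}\mathsf A^\top\big)_\#\rho_y$ found in~\cite{LOWY} is the only minimizer.

\end{document}
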